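# The complexity of deciding whether empty replenishments pay in the joint replenishment problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint replenishment problem with constant demand and a continuous basic cycle time has two standard formulations. One charges the major ordering cost in every basic cycle. The other uses a correction factor to exempt the cycles in which nothing is ordered. We ask how hard it is to decide whether the two formulations have different optimal values. When the number of items is part of the input, this question is complete for the class $\mathrm{NP}^{\mathrm{PP}}$, which contains the whole polynomial hierarchy. This holds even for data written in unary, where the first formulation can be solved in polynomial time. It follows that the corrected problem, so far known to be strongly NP-hard, cannot be solved exactly in polynomial time even with free calls to a mixed-integer linear programming solver, unless the polynomial hierarchy collapses.

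*Keywords:* Inventory; Joint replenishment; Correction factor; Computational complexity; Sets of multiples

## 1. Introduction

When several items are bought from one supplier, they can share the major cost of placing an order. The deterministic joint replenishment problem organises this sharing by ordering each item once in a fixed number of basic cycles. If no item is ordered in every cycle, then some cycles stay empty. Dagpunar [3] introduced a correction factor that removes the major cost of these cycles, whereas Goyal [5] argued for leaving it out. We denote the problem with the correction factor by $(P_c)$, the problem without it by $(P)$, and their optimal values by $v(P_c)$ and $v(P)$.

Problem $(P)$ can be solved by the enumeration of Goyal [4], as amended by Van Eijs [15]. Wildeman, Frenk and Dekker [16] solve it to any prescribed precision by Lipschitz optimisation, and Schulz and Telha [10] turn this method into a fully polynomial approximation scheme. Wildeman et al. also propose to use the solution of $(P)$ for $(P_c)$. They note that $v(P_c)\le v(P)$ and give an easily checked condition that is sufficient for equality. They consider $(P_c)$ the harder problem for two reasons: its objective is not separable, and the correction factor is expensive to evaluate.

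Later work confirms that $(P_c)$ is hard. Porras and Dekker [8] give a solution method and find that the two formulations can lead to different policies. For integer cycle times, Schulz and Telha [10,11] show that the two-item problem is at least as hard as factoring, and Cohen-Hillel and Yedidsion [2] prove strong NP-hardness for an arbitrary number of items. Tuisov and Yedidsion [14] extend the latter result to continuous time. This is the strongest hardness result for $(P_c)$ that we know of. On the positive side, power-of-two policies are 98% effective (Roundy [9]), and Segev [12] gives an efficient polynomial-time approximation scheme.

These results leave room for a sharper version of the test of Wildeman et al. Is there a manageable condition that is both *necessary and sufficient* for $v(P_c)=v(P)$? NP-hardness would not exclude a condition that can be checked by solving a few integer programs.

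We show that no such condition can be expected: deciding whether $v(P_c)<v(P)$ is $\mathrm{NP}^{\mathrm{PP}}$-complete, even for unary data. This class consists of the problems that are solved by guessing a solution and checking it by exact counting. The two difficulties named in [16] correspond to the guessing and the counting, and our result says that both occur at full strength in the same instance. The usual decision version of $(P_c)$ is complete for the same class. Finding an optimal policy is $\mathrm{NP}^{\mathrm{PP}}$-hard too, even if its cost need not be reported.

Section 2 states the two problems, and Section 3 proves the upper bound on the complexity. In Section 4 we encode a counting problem in the correction factor. In Section 5 we turn this encoding into an inventory problem and prove the main theorem. Section 6 concludes, and an appendix contains one technical construction.

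## 2. Problem formulation

There are $n$ items with constant demand rates over an infinite horizon. Deliveries are immediate and shortages are forbidden. We use the following notation:

- $S$: major ordering cost;
- $s_i$: minor ordering cost of item $i$;
- $H_i$: half the product of the demand rate and the holding cost rate of item $i$;
- $T$: basic cycle time;
- $k_i$: number of basic cycles between two orders of item $i$.

The data $S,s_i,H_i$ are positive integers. With cycle time $t$, item $i$ has average cost $\Phi_i(t)=s_i/t+H_it$.

For a finite set $K\subset\mathbb N$, let $z(K)$ be the density of the integers that are divisible by no element of $K$. We view $z(K)$ as a probability for a random integer $N$, uniform modulo a common multiple of all numbers involved. By the Chinese remainder theorem, divisibility events that involve disjoint sets of primes are independent. The correction factor is $\Delta(k)=1-z(\{k_1,\dots,k_n\})$, and the two problems are

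$$
(P_c)\qquad \inf\Big\{\frac{S\Delta(k)}T+\sum_{i=1}^n\Phi_i(k_iT):\ k\in\mathbb N^n,\ T>0\Big\},
$$

$$
(P)\qquad \inf\Big\{\frac ST+\sum_{i=1}^n\Phi_i(k_iT):\ k\in\mathbb N^n,\ T>0\Big\}.
$$

For fixed $k$, the minimum over $T$ in $(P_c)$ equals

$$
2\sqrt{\Big(S\Delta(k)+\sum_i s_i/k_i\Big)\sum_iH_ik_i}. \tag{1}
$$

For $(P)$ the same formula holds with $\Delta(k)$ replaced by 1.

The class $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}^{\#\mathrm P}$ consists of the problems that can be solved in nondeterministic polynomial time with an oracle for exact counting. By the theorem of Toda [13] it contains the polynomial hierarchy. Completeness refers to polynomial-time many-one reductions.

## 3. Analysis of problem $(P_c)$

To guess an optimal solution, we must know that one exists and has few digits. This needs proof, since the correction factor removes the penalty on small $T$.

We extend the objective to arbitrary cycle times $t\in(0,\infty)^n$. Let $d_{ij}$ be the denominator of $t_i/t_j$ in lowest terms, with $d_{ij}=\infty$ if the ratio is irrational. The order of item $i$ at time $lt_i$ coincides with an order of item $j$ exactly when $d_{ij}$ divides $l$. Hence the two items share orders at rate $1/(d_{ij}t_i)$. The total order rate and the cost are

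$$
\rho(t)=\sum_i\frac{z(\{d_{ij}:j<i\})}{t_i},\qquad C(t)=S\rho(t)+\sum_i\Phi_i(t_i), \tag{2}
$$

where infinite entries are ignored. For $t=kT$ this is the objective of $(P_c)$.

Suppose that the items are split into two or more groups $G$. The union bound and the Bonferroni inequality give

$$
\max\frac1{d_{ij}t_i}\ \le\ \sum_G\rho(t_G)-\rho(t)\ \le\ \sum\frac1{d_{ij}t_i}, \tag{3}
$$

where the maximum and the last sum run over pairs of items in different groups.

Put $U=S+\sum_i(s_i+H_i)=C(1,\dots,1)$. The next proof is in the spirit of the pairwise alignments of Segev [12].

**Lemma 1.** *The function $C$ attains its minimum on $(0,\infty)^n$. Every minimiser can be written as $kT$ with positive integers $k_i\le(8U^{10})^{n-1}$. In particular, the minimum equals $v(P_c)$.*

**Proof.** If $C(t)\le U$, then $t\in[1/U,U]^n$. For existence it therefore suffices to show that $\rho$ is lower semicontinuous. Any sequence converging to $t$ has a subsequence along which each $d_{ij}$ either is a finite constant or tends to infinity. In the first case the ratio is eventually constant, so $d_{ij}$ has the same value at $t$. Entries of the second kind have a vanishing effect on (2). Since deleting entries can only increase $z$, the limit of $\rho$ along the subsequence is at least $\rho(t)$.

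Let $t$ be a minimiser and split the items into nonempty groups $I$ and $J$. Denote by $C_I$ and $C_J$ the costs of the groups on their own. Let $t'_J$ be the scalar multiple of $t_J$ that minimises $C_J$. Then $C_J(t'_J)\le C_J(t_J)\le U$, so the entries of $t'_J$ lie in $[1/U,U]$. Moreover,

$$
C_J(\theta t'_J)=C_J(t'_J)\Big(1+\frac{(\theta-1)^2}{2\theta}\Big).
$$

Pick $i\in I$ and $j\in J$, put $q=2U^6$, and take the least $\theta\ge1$ for which $q\theta t'_j$ is a multiple of $t_i$. Then $\theta-1\le U^2/q\le 1$. Scaling by $\theta$ raises $C_J$ by at most $U^5/(2q^2)=1/(4qU)$, and it makes $i$ and $j$ share orders at rate at least $1/(2qU)$. The first inequality of (3) now yields

$$
C(t)\le C(t_I,\theta t'_J)\le C_I(t_I)+C_J(t_J)-\frac S{8U^7}.
$$

There are at most $U^2$ pairs in $I\times J$. By the second inequality of (3), one of them shares orders under $t$ at rate at least $1/(8U^9)$. The numerator and denominator of its ratio of cycle times are then at most $8U^{10}$.

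Since the split was arbitrary, the pairs with this property contain a spanning tree. Express each $t_i/t_1$ as a product along the tree and clear the $n-1$ denominators. This gives the required integers $k_i$. □

**Lemma 2.**

(a) *Problem $(P)$ has an optimal solution with all $k_i\le U^2$, and $v(P)^2$ can be computed in time polynomial in $U$.*

(b) *We have $v(P_c)=v(P)$ if and only if $C$ has a minimiser in which every cycle time is an integer multiple of the shortest one.*

(c) *For binary data, the questions "is $v(P_c)<v(P)$?" and "is $v(P_c)\le V$?", with $V>0$ rational, belong to $\mathrm{NP}^{\mathrm{PP}}$.*

**Proof.** Part (a) is the classical enumeration [4,15]. A solution of $(P)$ of cost at most $U$ has $T\ge1/U$ and $k_iT\le U$. The best $k_i\le U^2$ for a given $T$ changes only where $T^2=s_i/(H_il(l+1))$ with $l\le U^2$. So at most $nU^2+1$ vectors have to be compared by (1).

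A minimiser as in (b) is a solution of $(P)$ of the same cost, with $T$ equal to the shortest cycle time. Conversely, if the values agree, then an optimal solution of $(P)$ minimises $C$ and has $\Delta(k)=1$. This forces $k_i=1$ for some $i$.

For (c), guess $k$ within the bound of Lemma 1. The integer $\Delta(k)\operatorname{lcm}(k)$ counts the numbers up to $\operatorname{lcm}(k)$ that are divisible by some $k_i$. One oracle call therefore gives the square of (1), which can be compared with $V^2$. By (a), the comparison with $v(P)$ is an NP question and takes one more call. □

## 4. Counting with the correction factor

For a Boolean formula $\varphi(x,y)$ with $x\in\{0,1\}^r$, let $\operatorname{gap}(x)$ be the number of $y$ that satisfy $\varphi(x,y)$ minus the number that do not. The problem E-MAJSAT asks whether $\operatorname{gap}(x)>0$ for some $x$. It is $\mathrm{NP}^{\mathrm{PP}}$-complete (Littman, Goldsmith and Mundhenk [7]).

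We will represent truth values by divisibility of $N$. These events have small and unequal probabilities, so $z$ is dominated by patterns in which very few of them occur. The count that we need is an exponentially small part of $z$. To expose it, we must make the rest of $z$ independent of $x$ to exponential precision, using only integers of polynomial magnitude.

### 4.1. A product of local factors

Introduce binary variables $\xi_1,\dots,\xi_\nu$. The first $2r$ stand for the literals, with $\xi_j=x_j$ and $\xi_{r+j}=1-x_j$. The others stand for $y$ and for the gates of $\varphi$, each of which has at most two inputs. Let $g_1,\dots,g_m$ be the following functions:

- for each $j\le r$, the indicator of $\xi_j+\xi_{r+j}=1$;
- for each gate, the indicator that its value is correct;
- the function that equals $1$ if the output is true and $-1$ otherwise;
- for each $i\le\nu$, the function $\lambda^{1-\xi_i}$, with $\lambda\in(0,\frac12)$ given by (6) below.

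Each $g_l$ depends on at most three variables and has values in $[-1,1]$. Also $2r\le\nu\le m$. By adding constant functions 1 we may assume that $m$ exceeds any given absolute constant. Asymptotic notation refers to $m\to\infty$.

Add variables $\xi_{\nu+1},\dots,\xi_{\nu+m}$. Put $\sigma_l=1$ if $\xi_{\nu+l}=1$ and $\sigma_l=-\lambda$ otherwise, and let $\sigma_{m+1}=\sigma_1$. With $\delta=m^{-5}$, define

$$
\psi_l(\xi)=1+\delta^2\sigma_l\sigma_{l+1}g_l(\xi),\qquad l=1,\dots,m.
$$

For $X\subseteq\{1,\dots,2r\}$, let $\Omega(X)$ be the set of $\xi\in\{0,1\}^{\nu+m}$ with $\xi_j=0$ for all $j\le 2r$ outside $X$. Let $\Gamma(X)$ be the sum of $\operatorname{gap}(x)$ over those $x$ whose $r$ true literals all lie in $X$. Writing $h=|X|$ and $|\xi|=\sum_i\xi_i$, we claim that

$$
\sum_{\xi\in\Omega(X)}\lambda^{|\xi|}\prod_{l=1}^m\psi_l(\xi)=(1+\lambda)^{\nu+m-r}\big[(1+\lambda)^{h-r}+\tau\,\Gamma(X)\big], \tag{4}
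$$

where

$$
\tau=\delta^{2m}\lambda^{m+\nu}(1+\lambda)^{r-\nu}. \tag{5}
$$

To see this, expand the product, as in the high-temperature expansion of the Ising model on a cycle. The constant term contributes $(1+\lambda)^{\nu+m-2r+h}$. A term that uses some but not all of the $g_l$ contains some $\sigma_l$ exactly once. Summing over the corresponding variable gives the factor $-\lambda+\lambda=0$. In the term that uses all $g_l$, each added variable contributes $\lambda^2+\lambda$. The remaining factor $\lambda^{\xi_1+\dots+\xi_\nu}\prod_lg_l$ equals $\pm\lambda^\nu$ on a correct evaluation of $\varphi$, with the sign given by the output, and is zero otherwise. This proves (4).

### 4.2. Choice of the integers

We use the following case of the fundamental lemma of sieve theory (Halberstam and Richert [6, Chapter 2]). There are an integer $c_0\ge1$ and a constant $c_1>0$ such that, for large $m$, any $m^{2c_0}$ consecutive positive integers include at least $c_1m^{2c_0}/(\log m)^2$ values $b$ for which $b(2b-1)$ has no prime factor up to $m^2$. Put

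$$
L=m^2,\quad Q=m^{2c_0+5},\quad M=Q^{15},\quad \frac1\lambda=2Q(1+m^2\delta),\quad \frac2\mu=\frac1\lambda-3r+\frac12. \tag{6}
$$

Choose such values $b_1,\dots,b_{\nu+m}$ in $(Q,Q+\delta Q]$, and put $a_i=2b_i-1$. A greedy choice makes all the numbers $a_i$ and $b_i$ pairwise coprime. Indeed, the numbers chosen earlier have $O(m)$ prime factors in total. These all exceed $m^2$, so they exclude only $O(m^{2c_0-1})$ candidates. Since $a_ib_i$ is coprime to 6, we have $a_i\equiv1\pmod{12}$.

From now on, $\xi_i$ is the indicator of the event that $a_i$ divides $N$.

### 4.3. Filters

A *filter* is a pair $(F,Y)$, where $F$ is a finite set of products of two distinct primes and $Y$ is a finite set of primes. Its *factor* is $\omega=z(F\cup Y)/z(F)$. The following lemma is proved in the appendix.

**Lemma 3.** (a) *Let $O(m)$ rational targets in $[1-2m^2\delta,\,1-\delta]$ be given. In polynomial time one can construct, for each target, a filter whose factor is within $2^{-L}$ of it. The filters use disjoint sets of primes from $(3Q,Q^8]$. Each number $z(F)$ is computed exactly and is at least $1-L/Q$.*

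(b) *Let subsequently a rational $w^*\in[1/3,2/3]$ be given. From the unused primes in the same range one can construct, in polynomial time, a set $K^*$ of primes and products of two primes such that $z(K^*)=w^*(1+O(L2^{-L}))$.*

Let $I$ be a set of at most five of the numbers $a_i,b_j$, and let $1\le s\le|I|$. To *attach a filter to $I$ at level $s$* means to add the following numbers to the set under construction: the elements of $F$, and all products of one prime from $Y$ with $s$ distinct members of $I$.

Condition on which of the $a_i$ and $b_j$ divide $N$, and call the filter *active* if at least $s$ members of $I$ do. The probability that none of the added numbers divides $N$ is $z(F)\omega$ if the filter is active and $z(F)$ otherwise. Different filters act independently under this conditioning.

### 4.4. The encoding

For $X\subseteq\{1,\dots,2r\}$, put

$$
K_X=\{a_j+1:j\in X\}\cup\{a_j:j\le2r,\ j\notin X\}.
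$$

**Lemma 4.** *Given $\varphi$ and a rational $\zeta\in[2/5,3/5]$, one can construct in polynomial time a set $K\subseteq\{2,\dots,Q^{14}\}$, whose elements have no prime factor up to $m^2$, such that $z(K)=\zeta+o(1)$ and the numbers $Z(X)=z(K\cup K_X)$ satisfy the following.*

(a) *If $|X|\ne r$, then $Z(X)\le\zeta-1/M$.*

(b) *If $\varphi$ is a yes-instance, then $Z(X)>\zeta$ for some $X$ with $|X|=r$.*

(c) *If $\varphi$ is a no-instance, then $Z(X)<\zeta$ for all $X$ with $|X|=r$.*

**Proof.** We first build a set $K_0$ in three steps.

*Step 1.* The positive function $\psi_l$ depends on a set $J_l$ of at most five variables. Möbius inversion of $\log\psi_l$ gives

$$
\psi_l(\xi)=\psi_l(0)\prod_{\emptyset\ne I\subseteq J_l}\chi_{l,I}^{\ \prod_{i\in I}\xi_i},\qquad
\chi_{l,I}=\prod_{I'\subseteq I}\psi_l(\mathbf 1_{I'})^{(-1)^{|I\setminus I'|}}=1+O(\delta^2).
$$

For every pair $(l,I)$, attach a filter to $\{a_i:i\in I\}$ at each level $s=1,\dots,|I|$. The target is $1-2\delta$ for $s<|I|$ and $(1-2\delta)\chi_{l,I}$ for $s=|I|$. Exactly $\sum_{i\in I}\xi_i$ of these filters are active. The product of all active targets in this step is therefore

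$$
\prod_l\frac{\psi_l(\xi)}{\psi_l(0)}\ \prod_i(1-2\delta)^{e_i\xi_i},
$$

where $e_i\le16m$ is the number of pairs $(l,I)$ with $i\in I$.

*Step 2.* For each $i\le\nu+m$, attach to $\{a_i\}$ a filter with target $\lambda(a_i-1)(1-2\delta)^{-e_i}$. For each $j\le2r$, attach to $\{b_j\}$ a filter with target $\mu(b_j-1)$. By (6) these targets equal $1-(1+o(1))m^2\delta$. Hence Lemma 3(a) supplies all filters of Steps 1 and 2.

*Step 3.* Add the products $b_jb_{j'}$ for $j<j'\le2r$.

We compute $z(K_0\cup K_X)$ by conditioning on the parity of $N$ and on its divisibility by the $a_i$ and $b_j$. All terms are nonnegative, so replacing the filter factors by their targets causes a relative error $O(m2^{-L})$. After this replacement the sum splits into two factors.

The first factor concerns the $a_i$. The odds that $a_i$ divides $N$ are $1/(a_i-1)$. By Steps 1 and 2, a pattern $\xi$ thus has weight proportional to $\lambda^{|\xi|}\prod_l\psi_l(\xi)$. The elements $a_j$ of $K_X$ restrict $\xi$ to $\Omega(X)$, and we obtain the sum in (4).

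The second factor concerns the parity and the $b_j$. By Step 3 at most one $b_j$ may divide $N$, and by Step 2 each has relative weight $\mu$. If $N$ is odd, all $2r$ indices are allowed. If $N$ is even, the elements $a_j+1=2b_j$ of $K_X$ exclude the $h$ indices in $X$. The average weight is

$$
1+2r\mu-\frac{\mu h}2=\frac\mu2(\gamma-h),\qquad\text{where }\gamma=\frac1\lambda+r+\frac12 .
$$

Combining the two factors, we find

$$
z(K_0\cup K_X)=\kappa\,\big[(1+\lambda)^{h-r}+\tau\Gamma(X)\big]\frac{\gamma-h}{\gamma-r}\,\big(1+O(m2^{-L})\big),
$$

with

$$
\kappa=(1+\lambda)^{\nu+m-r}\Big(1+\frac{3r\mu}2\Big)\prod_{\text{filters}}z(F)\prod_{i\le\nu+m}\Big(1-\frac1{a_i}\Big)\prod_{j\le2r}\Big(1-\frac1{b_j}\Big)\prod_l\frac1{\psi_l(0)}.
$$

The rational number $\kappa=1+o(1)$ does not depend on $X$ and is computable in polynomial time. Apply Lemma 3(b) with $w^*=\zeta/(\kappa(1+\tau/2))$, and put $K=K_0\cup K^*$. The elements of $K$ are at most $Q^8(3Q)^5\le Q^{14}$, and

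$$
Z(X)=\zeta\;\frac{(1+\lambda)^{h-r}+\tau\Gamma(X)}{1+\tau/2}\;\frac{\gamma-h}{\gamma-r}\;\big(1+O(L2^{-L})\big). \tag{7}
$$

By (5) and (6) we have $\tau\ge m^{-O(m)}$, so $L2^{-L}=o(\tau)$. Since $|\Gamma(X)|\le2^\nu$, both $\tau$ and $\tau|\Gamma(X)|$ are at most $\lambda^m$.

Suppose that $h=r$. Then $\Gamma(X)=\operatorname{gap}(x)$ if $X$ is the set of true literals of some $x$, and $\Gamma(X)=0$ otherwise. By (7) we have $Z(X)>\zeta$ if $\Gamma(X)\ge1$, and $Z(X)<\zeta$ if $\Gamma(X)\le0$. This proves (b) and (c). It also gives $z(K)=Z(X)+O(m/Q)=\zeta+o(1)$.

For (a), put $G(h)=(1+\lambda)^{h-r}(\gamma-h)/(\gamma-r)$. Then $G(r)=1$ and

$$
G(h+1)-G(h)=(1+\lambda)^{h-r}\,\frac{\lambda^2}{1+\lambda/2}\,\Big(r-h-\frac12\Big).
$$

Hence $G(h)\le1-\lambda^2/3$ for $h\neq r$. By (7), $Z(X)\le\zeta(1-\lambda^2/4)\le\zeta-1/M$. □

## 5. Hardness of problem $(P_c)$

We now construct an inventory problem in which two kinds of policies compete. The first has no empty replenishments. The second wins exactly when some $Z(X)$ exceeds $\zeta$. The use of heavy items with prescribed cycle times, together with items that have two sensible cycle times, is due to Cohen-Hillel and Yedidsion [2].

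### 5.1. The instance

Let $p^*$ be the least prime for which $u=\prod_{7\le p\le p^*}(1-1/p)$ is at most $1/20$, the product being over primes. Put $S=\lceil60/u\rceil$. These are absolute constants, with $S\ge1200$ and $60\le Su\le61$.

There are $2r+2$ *soft* items, called $\alpha,\beta,1,\dots,2r$. Their costs are

$$
\Phi_\alpha(t)=\frac3t+10t,\qquad \Phi_\beta(t)=\frac{300}t+12t,
$$

$$
\Phi_j(t)=40\Big(t+\frac{a_j(a_j+1)}t\Big)=40(2a_j+1)+\frac{40(t-a_j)(t-a_j-1)}t. \tag{8}
$$

Let $K$ be given by Lemma 4. The value of $\zeta$ is fixed in Section 5.3, by a rule that does not involve $K$. Let $R$ consist of 3, the primes from 7 to $p^*$, and the elements of $K$. For each $\ell\in R$ there is a *stiff* item with cost

$$
W_\ell\Big(t+\frac{\ell^2}t\Big)=2W_\ell\,\ell+W_\ell\frac{(t-\ell)^2}t .
$$

The weights are integers with

$$
W_\ell\ge M^{15},\qquad \sum_{\ell\in R}W_\ell\,\ell=W:=M^{18}.
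$$

To obtain them, take $W_\ell=M^{15}$ for $\ell\ne3,7$. The remainder is at least $M^{18}-M^{17}$, so it can be written as $3W_3+7W_7$ with $W_3,W_7\ge M^{15}$.

There are $n\le M$ items and all data are at most $M^{19}$. The instance therefore has polynomial size in unary.

### 5.2. The form of an optimal solution

Call $k\in\mathbb N^n$ *admissible* if the stiff item of each $\ell\in R$ has entry $\ell$, and

$$
k_\alpha\in\{1,2,3\},\qquad k_\beta\in\{5,6\},\qquad |k_j-a_j|\le2\quad(j\le2r).
$$

The last step of the next proof follows the common-seed argument of Tuisov and Yedidsion [14].

**Lemma 5.** *Every minimiser $t$ of $C$ equals $kT$ for some admissible $k$ and some $T>0$.*

**Proof.** Put $\eta=M^{-6}$. Call item $i$ *aligned* if $t_i=\theta_ik_i$ with $k_i\in\mathbb N$ and $|\theta_i-1|\le\eta$.

*Step 1: first estimates.* Give the stiff items their cycle times $\ell$, and give the soft items the cycle times $1,5,a_1,\dots,a_{2r}$. This costs $2W+O(M)$. Hence a stiff item with cycle time $\theta\ell$ in $t$ satisfies $M^{15}(\theta-1)^2/\theta=O(M)$, so it is aligned with entry $\ell$.

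Let $3\theta$ be the cycle time of the stiff item with $\ell=3$. The values

$$
t'_\alpha=3\theta,\qquad t'_\beta=6\theta,\qquad t'_j=(a_j-1)\theta
$$

are multiples of $3\theta$. Moving a soft item $i$ to $t'_i$ therefore creates no new ordering moment. Let $\pi_i$ be the fraction of the orders of $i$ that it shares with no other item. Optimality gives

$$
0\le S\pi_i\le t_i\big(\Phi_i(t'_i)-\Phi_i(t_i)\big). \tag{9}
$$

In particular $t_i$ lies between $t'_i$ and $s_i/(H_it'_i)$, so

$$
0.09\le t_\alpha\le3.01,\qquad 4.1\le t_\beta\le6.01,\qquad |t_j-a_j|\le2.1. \tag{10}
$$

The right-hand side of (9) is at most $3.01\cdot31.1$ for $\alpha$ and at most $6.01\cdot2.1$ for $\beta$. By (8) it is at most $90+o(1)$ for the other soft items. Thus $\pi_i\le100/S\le1/12$ for every soft item.

*Step 2: all items are aligned.* Suppose not, and let $i$ be the first unaligned item in the list $\alpha,\beta,1,\dots,2r$. Every other item $j$ belongs to at least one of the following four classes.

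1. *Aligned items with $d_{ij}\le100M$.* For each of them, $t_i/\theta_j=k_jt_i/t_j$ is a rational number whose denominator divides $d_{ij}$. Two such numbers differ by at most $3M\eta<(100M)^{-2}$, so they are all equal. Their common value is not an integer, because $i$ is unaligned. Its denominator $d\ge2$ therefore divides $d_{ij}$ throughout this class.
2. *Aligned items with $d_{ij}>100M$.* Together they share at most a fraction $1/100$ of the orders of $i$.
3. *The soft items $1,\dots,2r$.* The $a_j$ are distinct and congruent modulo 12. By (10), the ratio $t_i/t_j$ therefore has a nonzero distance $O(\delta)$ from 0 or from 1. So $1/d_{ij}=O(\delta)$, and these items share a fraction $O(m\delta)=o(1)$.
4. *Item $\beta$, in the case $i=\alpha$.* Here $d'=d_{\alpha\beta}\ge2$, since $t_\alpha<t_\beta$.

Put $d=\infty$ or $d'=\infty$ if the corresponding class is empty. The integers divisible by neither $d$ nor $d'$ have density at least $(1-1/d)(1-1/d')\ge1/4$. Hence $\pi_i\ge1/4-1/100-o(1)$, which contradicts Step 1. So all items are aligned, and $k$ is admissible by (10).

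*Step 3: all $\theta_i$ are equal.* If $\theta_i\ne\theta_j$, then

$$
\frac1{d_{ij}k_j}\le\Big|\frac{t_i}{t_j}-\frac{k_i}{k_j}\Big|\le3\eta\frac{k_i}{k_j},
$$

so $i$ and $j$ share orders at rate at most $4\eta$. With the cycle times $k$, any two items share orders at rate at least $M^{-2}$. Group the items by their value of $\theta_i$, and suppose that there are at least two groups. Applying (3) to $t$ and to $k$ gives

$$
\rho(t)\ge(1-\eta)\sum_G\rho(k_G)-4M^2\eta\ge(1-\eta)\big(\rho(k)+M^{-2}\big)-4M^2\eta .
$$

Passing from $t$ to $k$ does not raise the cost of any stiff item, and it raises the total cost of the soft items by $O(M\eta)$. Therefore $C(t)-C(k)\ge SM^{-2}-O(M^{-4})>0$, a contradiction. □

### 5.3. Comparing the admissible solutions

For admissible $k$, put

$$
A=S\Delta(k)+\sum_{i\text{ soft}}\frac{s_i}{k_i},\qquad B=\sum_{i\text{ soft}}H_ik_i .
$$

Both numbers are $O(M)$. Expression (1) equals $2\sqrt{(W+A)(W+B)}$. By Lemma 5, problem $(P_c)$ thus amounts to minimising, over the admissible $k$,

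$$
E(k)=A+B+\frac{AB}W=S\Delta(k)+\sum_{i\text{ soft}}\Phi_i(k_i)+O(M^{-16}). \tag{11}
$$

Consider an admissible $k$ with $k_j\in\{a_j,a_j+1\}$ for all $j\le2r$. Put $X=\{j:k_j=a_j+1\}$ and $h=|X|$. Raising $k_j$ from $a_j$ to $a_j+1$ lowers $s_j/k_j$ by 40 and raises $H_jk_j$ by 40. The two sums over the soft items therefore depend on $X$ only through $h$. We single out two types of such vectors.

*Type I: $(k_\alpha,k_\beta)=(1,5)$.* Here $\Delta(k)=1$. The least value $E^{\rm I}$ of $E$ on this type is the minimum of $2r+1$ explicit rational numbers, none of which involves $K$.

*Type II: $(k_\alpha,k_\beta)=(3,6)$.* Here $\Delta(k)=1-\frac23uZ(X)$. Hence $E(k)=E^{\rm II}_h(Z(X))$, where $E^{\rm II}_h$ is an explicit affine function that does not involve $K$ and has slope at most $-40$.

We have $\Phi_\alpha(1)+\Phi_\beta(5)=133$ and $\Phi_\alpha(3)+\Phi_\beta(6)=153$. So (8) and (11) give, for all $h$ and all $Z\in[0,1]$,

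$$
E^{\rm II}_h(Z)-E^{\rm I}=20-\tfrac23SuZ+O(M^{-16}). \tag{12}
$$

We now define $\zeta$ by the linear equation

$$
E^{\rm II}_r(\zeta)=E^{\rm I}. \tag{13}
$$

By (12), $\zeta=30/(Su)+O(M^{-16})$, which lies in $[2/5,3/5]$. This completes the construction of the instance.

**Lemma 6.** *If $\varphi$ is a yes-instance, then every minimiser of $E$ is of type II. Otherwise every minimiser is of type I.*

**Proof.** Let $k$ minimise $E$. Suppose that $k_j\notin\{a_j,a_j+1\}$, and replace $k_j$ by $a_j$. By (8) this lowers $\Phi_j$ by at least $80/(a_j+2)$. Every new ordering moment is a multiple of $a_j$ that is divisible by none of the primes from 7 to $p^*$. So $S\Delta$ rises by at most $Su/a_j\le61/a_j$. By (11) the value of $E$ decreases, a contradiction. Hence $k_j\in\{a_j,a_j+1\}$ for all $j$.

The soft items $1,\dots,2r$ affect $\Delta$ by $O(m/Q)$. Moreover, $Su\,z(K)=30+o(1)$ by Lemma 4. Up to an additive constant and an error $o(1)$, the value $E(k)$ is therefore

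$$
\Phi_\alpha(k_\alpha)+\Phi_\beta(k_\beta)-30\,z(\{3,k_\alpha,k_\beta\}). \tag{14}
$$

Table 1 lists these values and shows that $k$ is of type I or II.

*Table 1. The values of (14).*

| | $k_\alpha=1$ | $k_\alpha=2$ | $k_\alpha=3$ |
|---|---|---|---|
| $k_\beta=5$ | **133** | 133.5 | 135 |
| $k_\beta=6$ | 135 | 133.5 | **133** |

By (12) and Lemma 4(a), a vector of type II with $h\ne r$ has $E\ge E^{\rm I}+40/M-O(M^{-16})>E^{\rm I}$. For $h=r$, equation (13) shows that $E-E^{\rm I}$ has the sign of $\zeta-Z(X)$. Parts (b) and (c) of Lemma 4 finish the proof. □

### 5.4. The main result

**Theorem 1.** *With the number of items part of the input, deciding whether $v(P_c)<v(P)$ is $\mathrm{NP}^{\mathrm{PP}}$-complete. This holds both for binary and for unary data.*

**Proof.** Membership is Lemma 2(c). For hardness, the instance above is computed from $\varphi$ in polynomial time, also in unary. If $\varphi$ is a no-instance, then by Lemmas 5 and 6 every minimiser of $C$ is of type I. All its cycle times are multiples of that of item $\alpha$, so $v(P_c)=v(P)$ by Lemma 2(b). If $\varphi$ is a yes-instance, then every minimiser is of type II. Its shortest cycle time is $3T$, and one item has cycle time $7T$. By Lemma 2(b), $v(P_c)<v(P)$. □

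**Corollary 1.** *The following statements hold even if $S$, $s_i$ and $H_i$ are written in unary.*

(a) *Deciding whether $v(P_c)\le V$, for a rational $V$ written in binary, is $\mathrm{NP}^{\mathrm{PP}}$-complete.*

(b) *Every problem in $\mathrm{NP}^{\mathrm{PP}}$ can be solved in polynomial time with one call to a procedure that returns an optimal vector $k$ of $(P_c)$. The same is true if the basic cycle time is fixed at $T=1$.*

(c) *Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm finds an optimal $k$, even with an oracle for mixed-integer linear programming.*

**Proof.** By Lemmas 1 and 2 and formula (1), the numbers $v(P)^2$ and $v(P_c)^2$ are rationals with polynomially many bits. So there is an explicit rational $\varepsilon>0$ with polynomially many bits such that $v(P)-v(P_c)$ is either zero or at least $\varepsilon$. For unary data, Lemma 2(a) lets us compute a rational $V$ with $v(P)-\varepsilon<V<v(P)$ in polynomial time. Part (a) now follows from Theorem 1 and Lemma 2(c).

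For (b), the answer for $\varphi$ is read off by testing whether the least entry of $k$ divides all the others. If $T=1$ is fixed, then Step 1 in the proof of Lemma 5 already shows that every optimal $k$ is admissible. The cost of such a vector is $2W+A+B$, so Section 5.3 applies with the term $AB/W$ deleted.

For (c), a mixed-integer linear program can be solved in polynomial time with an NP oracle. By (b), an algorithm as described would give $\mathrm{NP}^{\mathrm{PP}}\subseteq\mathrm P^{\mathrm{NP}}$. The collapse then follows from Toda's theorem. □

## 6. Conclusions

We determined the complexity of deciding whether the correction factor lowers the optimal cost, and with it the complexity of the corrected problem itself. For unary data, problem $(P)$ is solvable in polynomial time, while the decision version of $(P_c)$ is $\mathrm{NP}^{\mathrm{PP}}$-complete. Unless the polynomial hierarchy collapses, the sufficient condition of Wildeman et al. [16] cannot be extended to an exact test that runs in polynomial time, even with the help of an integer programming solver. Corollary 1(b) also supports their belief that the optimal frequencies of $(P_c)$ for a given $T$ admit no simple formula.

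These results concern exact optimisation in the worst case. Our instances are very large, and the two optimal values differ by an amount that is exponentially small in the size of the formula. The results therefore do not conflict with the approximation scheme in [12], or with the practical advice to use a solution of $(P)$ for $(P_c)$. They also say nothing about a fixed number of items.

## Appendix A. Construction of the filters

We prove Lemma 3. The method of reaching exponential precision by composing contracting maps whose images cover the target range is taken from work of Bezáková, Galanis, Goldberg and Štefankovič [1] on the independent set polynomial. Here each step has to use new primes.

*Part (a).* Let $w_1$ be the target. For $l=1,\dots,L$ we choose an unused prime $p_l\in(3Q,6Q]$, a set $G_l$ of unused primes from $(Q^2,Q^8]$, and a rational $w_{l+1}\in[1-2\delta,1-\delta]$, such that

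$$
w_l=z(G_l)\,f_l(w_{l+1}),\qquad f_l(w)=\frac{p_l-1}{p_l-1+w}. \tag{A.1}
$$

This is possible for the following reason. The image of $[1-2\delta,1-\delta]$ under $f_l$ is an interval inside $(1-1/p_l,1)$, so it lies above $w_l$. The ratio of its endpoints exceeds $1+\delta/p_l>1+Q^{-2}$. Start with $G_l$ empty and add primes one at a time. Each prime multiplies $w_l/z(G_l)$ by at most $1+Q^{-2}$, so this quotient cannot jump over the interval. Stop when it enters the interval, and solve (A.1) for $w_{l+1}$.

Enough primes are available, even for $O(m^2)$ filters. These need $O(m^4)$ primes $p_l$, and $(3Q,6Q]$ contains $\Omega(Q/\log Q)$ primes, where $Q\ge m^7$. Since $z(G_l)\ge w_l$, the primes in the sets $G_l$ of one filter have reciprocal sum $O(m^2\delta)$. Over all filters this sum is $O(m^4\delta)=o(1)$. On the other hand, Mertens' theorem gives

$$
\prod_{Q^2<p\le Q^8}\Big(1-\frac1p\Big)=\frac14+o(1). \tag{A.2}
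$$

Put $F_{L+1}=Y_{L+1}=\emptyset$, and for $l=L,\dots,1$ define

$$
F_l=F_{l+1}\cup\{p_lq:q\in Y_{l+1}\},\qquad Y_l=G_l\cup\{p_l\}.
$$

Let $\omega_l$ be the factor of $(F_l,Y_l)$. Conditioning on whether $p_l$ divides $N$ gives

$$
z(F_l)=z(F_{l+1})\frac{p_l-1+\omega_{l+1}}{p_l},\qquad z(F_l\cup Y_l)=z(F_{l+1})\,z(G_l)\frac{p_l-1}{p_l}. \tag{A.3}
$$

Hence $\omega_l=z(G_l)f_l(\omega_{l+1})$. Since $|f_l'|\le1/2$ on $[0,1]$, comparison with (A.1) yields $|\omega_1-w_1|\le2^{-L}$. The recursion (A.3) computes $z(F_1)$ and shows that $z(F_1)\ge\prod_l(1-1/p_l)\ge1-L/Q$. Each step of (A.1) and of the recursion for $\omega_l$ adds only polynomially many bits, so the construction takes polynomial time. The required filter is $(F_1,Y_1)$.

*Part (b).* For each $l=1,\dots,L$ construct two more filters: a low one with target $1-2\delta$, and a high one with target $(1-2\delta)(1+2^{-l}\delta)$. Let $z_0$ be $(1-2\delta)^L$ times the product of $z(F)$ over these $2L$ filters. Then $z_0=1-o(1)$.

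Add unused primes from $(Q^2,Q^8]$ to a set $Y^*$ until $z_0z(Y^*)\le w^*$ for the first time. By (A.2) this happens before the primes run out. At that point the number $\vartheta=w^*/(z_0z(Y^*))$ lies in $[1,1+\delta]$.

Now take $l=1,\dots,L$ in turn. If $\vartheta\ge1+2^{-l}\delta$, select the $l$th high filter and divide $\vartheta$ by $1+2^{-l}\delta$. Otherwise select the $l$th low filter. Because $1+2^{-(l-1)}\delta\le(1+2^{-l}\delta)^2$, we have $\vartheta\in[1,1+2^{-l}\delta]$ after step $l$.

Let $K^*$ be the union of $Y^*$, the sets $F$ of all $2L$ filters, and the sets $Y$ of the $L$ selected filters. By independence,

$$
z(K^*)=z(Y^*)\prod_{\text{all}}z(F)\prod_{\text{selected}}\omega=w^*\big(1+O(L2^{-L})\big).
$$

This completes the proof of Lemma 3. □
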